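# Optimal Competitive Ratios for Smoothed Online Matrix and Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel and Wierman gave a $3+O(1/m)$-competitive algorithm for smoothed online regression with ridge parameter $m$, and asked for an extension to matrix completion and tensor factorization. For convex problems their bound was later improved to $\Theta(m^{-1/2})$ as $m\to0$. We show that no such improvement exists for factorized models. The optimal dimension-free ratio for matrix or tensor completion of any fixed rank is exactly $1+2/m$. For overparameterized matrix completion we also find the exact value, which is asymptotic to $\sqrt2/m$. For $n\times n$ matrices and factors with at least $n$ columns, the optimal ratio is $\Theta(\min\{1/m,\ \log(2n)/\sqrt m\})$ for all $n$ and all $m\le1$. The upper bound holds for every convex loss of the product. With one column fewer, every deterministic algorithm for such losses has ratio $\Omega(m^{-1+O(1/n)})$.

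## 1 Introduction

This paper studies *smoothed online matrix completion*. In each round a learner sees some entries of a matrix and chooses two factors $U_t,V_t$. Its *hitting cost* is the squared error of $U_tV_t^\top$ on those entries, plus a ridge penalty of weight $m$ on the factors. It also pays a quadratic *switching cost* for changing the factors.

The convex version of this objective, smoothed online regression, was studied by Goel and Wierman [GW19]. They proved that Online Balanced Descent has competitive ratio $3+O(1/m)$ in every dimension, and they proposed matrix completion and tensor factorization as the next targets. The convex problem is now understood: the optimal ratio for $m$-strongly convex costs is $\frac12(1+\sqrt{1+4/m})$ [GLSW19].

Matrix completion is non-convex in a mild way. Its loss is convex in the product, and for wide factors the ridge penalty is equivalent to a nuclear norm penalty [SRJ04]. This suggests a question: *Can the $O(1/m)$ rate be improved to the convex rate $O(m^{-1/2})$ for factorized models, and does overparameterization help?*

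We show that the answer is no in high dimension. In fixed dimension, overparameterization does recover the convex rate for matrices, at the price of a logarithmic factor.

**Contributions of this paper.** There are three results.

First, in Section 3 we compute the optimal dimension-free ratio for every $m>0$, both for matrices and tensors of fixed rank and for overparameterized matrices (Theorem 1). The lower bounds hold for randomized algorithms. The core instance has no noise and no drift: it reveals larger and larger diagonal blocks of one rank-one tensor.

Second, in Section 4 we determine the joint dependence on $n$ and $m$ for overparameterized matrices, up to absolute constants (Theorem 2). The algorithm that attains it solves only convex programs.

Finally, in Section 5 we show that deterministic algorithms need the overparameterization (Theorem 3). For rank-two completion, size $n=O(\log(1/m))$ already forces a ratio of $\Omega(1/m)$. With wide factors this takes size $\exp(\Omega(m^{-1/2}))$.

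**Related work.** The closest results are the upper bounds of Lin, Goel and Wierman [LGW20] and Zhang et al. [ZJLY21], who analyze the rule that plays a minimizer of each hitting cost. The growth condition of [LGW20] holds in our setting and gives a ratio of $O(1+1/m)$. Under $m$-quadratic growth, [ZJLY21] obtain $1+4/m$. Our upper bound of $1+2/m$ is a small variation on their argument; the new part is the matching lower bound. He et al. [HYJZ26] found the exact ratio for *convex* costs with quadratic growth, which is again of order $m^{-1/2}$. We know of no earlier competitive lower bound that uses the factorized structure. Online matrix completion without switching costs is studied in, e.g., [HKS12, JKN16].

Several of our tools are borrowed. Revealing random signs through nested constraints goes back to [FL93], and forbidding the learner's current state to [BLS92]. Section 4 uses the spectral hypentropy of [GHS20], whose connection to factorized models appears in [WGL+20, WR21]. It also uses the standard tracking analysis of mirror descent [HW01]; see [BCN14] for entropic regularization in competitive analysis. Encoding constraints in partial matrices is familiar from hardness proofs [Pee96], and building squares from reciprocals follows [AAM18].

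## 2 Smoothed Online Matrix and Tensor Completion

Fix an order $p\ge2$, a size $n$, a width $k$, and $m>0$. An action is a tuple $\theta=(U^1,\dots,U^p)$ of $n\times k$ matrices. It represents the tensor
$$[\theta]=\sum_{j=1}^kU^1_j\otimes\dots\otimes U^p_j,$$
where $U^i_j$ is column $j$ of $U^i$. For $p=2$ we write $\theta=(U,V)$, so $[\theta]=UV^\top$.

The learner starts at $\theta_0=0$. In round $t$ it sees a finite convex loss $\ell_t\ge0$ and then picks $\theta_t$. Its total cost is
$$\sum_{t=1}^T\ell_t([\theta_t])+J(\theta),\qquad J(\theta)=\sum_{t=1}^T\Big(\frac m2\|\theta_t\|^2+\frac12\|\theta_t-\theta_{t-1}\|^2\Big).$$
This is the smoothed regression objective of [GW19], with $m=\lambda_1/\lambda_2$ in their notation, applied to a factorized model. A *completion loss* has the form
$$\ell_t(M)=\sum_{\omega\in\Omega_t}(M_\omega-Y_{t,\omega})^2,$$
where $\Omega_t$ is a possibly empty set of observed positions.

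Let $ALG$ be the learner's cost and $OPT$ the least cost of an offline sequence of the same width. An algorithm is $c$-competitive if $ALG\le c\cdot OPT$ on every instance. For randomized algorithms we use expected cost against an oblivious adversary. We write $\mathrm{CR}_p(n,k,m)$ for the optimal deterministic ratio on completion losses. All our upper bounds hold for general convex losses.

**Notation.** The norm $\|\cdot\|$ is the Euclidean norm of all entries, and $\|\cdot\|_*$ is the nuclear norm. A superscript star marks offline quantities. Recall that $\|UV^\top\|_*\le\|U\|\|V\|\le\frac12\|\theta\|^2$, and that every $n\times n$ matrix has a factorization of width $n$ attaining equality. We put
$$\kappa=\tfrac12\big(m+2+\sqrt{m^2+4m}\big),\qquad \gamma=\sqrt{(m+2)\kappa}.$$
Thus $\kappa+1/\kappa=m+2$, and the optimal convex ratio equals $(\kappa-1)/m$.

## 3 The Dimension-Free Competitive Ratio

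Our first result gives the best guarantee that is independent of $n$.

**Theorem 1.** *Let $m>0$.*

*(a) For every $p\ge2$ and $k\ge1$,*
$$\lim_{n\to\infty}\mathrm{CR}_p(n,k,m)=1+\frac2m.$$

*(b) For any widths $k_n\ge2n$,*
$$\lim_{n\to\infty}\mathrm{CR}_2(n,k_n,m)=\frac\gamma m.$$

*Both upper bounds hold for every $n$, and both lower bounds hold for randomized algorithms. The lower bound in (b) holds for arbitrary widths $k_n$.*

As $m\to0$ we have $\gamma\to\sqrt2$. So the order $1/m$ of [GW19] is optimal for these problems, and for matrices unlimited width saves only a factor of at most $\sqrt2$.

The proof rests on three lemmas. Lemma 1 lets us assume that the learner fits the data exactly. Lemma 2 describes the hard instance. Lemma 3 bounds the cost of creating a product in one round and cancelling it in the next.

A *test* is a sequence $K_1,\dots,K_T$ of nonempty closed convex sets of tensors. A sequence of actions is *exact* if $[\theta_t]\in K_t$ for all $t$. When $K_t$ is defined by observed entries, $\mathrm{dist}(\cdot,K_t)^2$ is a completion loss.

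**Lemma 1.** *Let $\mathcal I$ be a finite set of tests of length $T$. Suppose each test has an exact sequence $\theta^*$ with*
$$\Big(\sqrt m+\frac m2\Big)\|\theta_1^*\|^2+\frac m2\sum_{t=1}^T\|\theta_t^*\|^2+\frac12\sum_{t=2}^T\|\theta^*_t-\theta^*_{t-1}\|^2\le\Lambda^*.$$
*If every exact deterministic online rule has $J\ge\Lambda$ on some test, then every deterministic algorithm has ratio at least $\Lambda/\Lambda^*$. If every such rule has $\mathbb EJ\ge\Lambda$ under a fixed distribution with support $\mathcal I$, the same bound holds for randomized algorithms. Only the zero loss and squared distances to dilates of the $K_t$ are used.*

*Proof.* Take a $c$-competitive algorithm. Present $w=\lceil m^{-1/2}\rceil$ zero losses, followed by the losses $\mathrm{dist}(\cdot,R^pK_t)^2$. The algorithm stays at $0$ in the first $w$ rounds, since $OPT$ would be zero if all later losses were zero too. After dividing actions by $R$ and costs by $R^2$, its cost is
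$$R^{2p-2}\sum_t\mathrm{dist}([\theta_t],K_t)^2+J(\theta).\tag{1}$$
The offline player reaches $\theta_1^*$ in $w$ equal steps, at cost at most $\frac12(1/w+mw)\|\theta_1^*\|^2\le(\sqrt m+m/2)\|\theta_1^*\|^2$. Hence (1) is at most $c\Lambda^*$ on each test. For a randomized algorithm, fix its random bits so that this holds on average over $\mathcal I$.

A deterministic rule on $\mathcal I$ is a finite list of actions, one for each prefix of a test. The ridge term bounds these actions independently of $R$, so the rules converge along some sequence $R\to\infty$. By (1), the limit is exact and has $J\le c\Lambda^*$, on each test or on average respectively. Therefore $\Lambda\le c\Lambda^*$. ∎

We now define the *merging instance*. Fix $b\ge2$ and let $n=b^{T-1}$. In any larger size we leave the extra indices unobserved and ignore them. Let $G=\{s\in\{\pm1\}^p:\prod_is_i=1\}$. Independently for each index $a\le n$, draw $(\sigma^1_a,\dots,\sigma^p_a)$ uniformly from $G$. Set
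$$Y=n^{-p/2}\,\sigma^1\otimes\dots\otimes\sigma^p.$$
In round $t$, split the indices into consecutive blocks of size $b^{t-1}$, and reveal $Y$ on $B^p$ for each block $B$. A single action with $\|\theta^*\|^2=p$ fits every round.

Let $e^i_B$ be the restriction of $\sigma^i$ to $B$, normalized to unit length. The observations determine it up to sign. They therefore determine the orthogonal projection $P^i_t=\sum_Be^i_B(e^i_B)^\top$, where the sum is over the blocks of round $t$. The ranges of these projections decrease with $t$. Write $P_t\theta=(P^1_tU^1,\dots,P^p_tU^p)$.

**Lemma 2.** *For an exact deterministic rule, let $a_t=(\mathbb E\|P_t\theta_t\|^2)^{1/2}$ and $a_0=0$. Then for $1\le t\le T$,*
$$a_t^2\ge p,\qquad \mathbb E\|P_t\theta_{t-1}\|^2=a_{t-1}^2/b.$$

*Proof.* Fix a block $B$ of round $t$ and put $y_{ij}=\langle e^i_B,U^i_j\rangle$. Pair $[\theta_t]$ with $e^1_B\otimes\dots\otimes e^p_B$, which is supported on observed entries. By AM-GM and $p\ge2$,
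$$\Big(\frac{|B|}n\Big)^{p/2}=\sum_j\prod_iy_{ij}\le\sum_j\Big(\frac1p\sum_iy_{ij}^2\Big)^{p/2}\le\Big(\frac1p\sum_{i,j}y_{ij}^2\Big)^{p/2}.$$
So $\sum_{i,j}y_{ij}^2\ge p|B|/n$. Summing over $B$ gives the first claim.

The second claim is trivial for $t=1$. For $t>1$, multiply the signs in each block of round $t-1$ by an independent uniform element of $G$. This preserves the distribution of the signs and the observations up to round $t-1$. It multiplies the vectors $e^i_B$ of a given mode $i$ by independent uniform signs. A block $B'$ of round $t$ has $e^i_{B'}=b^{-1/2}\sum_{B\subset B'}e^i_B$, so the cross terms in $P^i_t$ average to zero. Thus the conditional expectation of $P_t^i$ given the first $t-1$ rounds is $P^i_{t-1}/b$. Those rounds determine $\theta_{t-1}$, and the claim follows. ∎

Define $\kappa_0=m+1$, $\kappa_{j+1}=m+2-1/\kappa_j$, and $\gamma_j=\sqrt{(m+2)\kappa_j}$. Then $\kappa_j$ increases to $\kappa$, so $\gamma_j$ increases to $\gamma\le m+2$.

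**Lemma 3.** *Let $y_s=(u_s,v_s)$, $0\le s\le T$, be pairs of vectors in a Euclidean space. If $1\le t<T$ and $\langle u_{t+1},v_{t+1}\rangle=0$, then*
$$J(y)\ge\gamma_{T-t}\langle u_t,v_t\rangle-\langle y_t,y_{t-1}\rangle.$$

*Proof.* By backward induction on $s$, the ridge term of round $s$ and the costs of all later rounds sum to at least $\frac12(\kappa_{T-s}-1)\|y_s\|^2$. The inductive step is the identity
$$\min_{y'}\ \|y'-y\|^2+(\kappa_j-1)\|y'\|^2=(1-1/\kappa_j)\|y\|^2.$$
Apply this bound with $s=t+1$, and put $j=T-t-1$. Expanding the switching costs of rounds $t$ and $t+1$ gives
$$J(y)+\langle y_t,y_{t-1}\rangle\ge\frac{m+2}2\|y_t\|^2-\langle y_t,y_{t+1}\rangle+\frac{\kappa_j}2\|y_{t+1}\|^2.$$
Let $\Pi$ project onto the span of $u_{t+1}$ and let $\Pi'=I-\Pi$, so that $\Pi'v_{t+1}=v_{t+1}$. Completing squares, the last two terms sum to at least $-(\|\Pi u_t\|^2+\|\Pi'v_t\|^2)/(2\kappa_j)$. The right side is therefore at least
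$$\frac{\kappa_{j+1}\|\Pi u_t\|^2+(m+2)\|\Pi v_t\|^2}2+\frac{(m+2)\|\Pi'u_t\|^2+\kappa_{j+1}\|\Pi'v_t\|^2}2.$$
By AM-GM and Cauchy-Schwarz, this is at least $\gamma_{j+1}\langle u_t,v_t\rangle$. ∎

*Proof of Theorem 1.* We treat the two regimes in turn.

### Case (a): fixed width

*Upper bound.* Take a global minimizer of $\ell_t([\theta])+\frac m2\|\theta\|^2$. Multiplying its factors by the signs of any $s\in G$ gives another minimizer. These minimizers average to zero, so one of them has nonnegative inner product with $\theta_{t-1}$. Play that one.

The total hitting cost is at most $OPT$. The total switching cost is at most $\sum_t\frac12(\|\theta_t\|^2+\|\theta_{t-1}\|^2)\le\sum_t\|\theta_t\|^2\le\frac2mOPT$.

*Lower bound.* Add $k-1$ padding indices to the merging instance. In every round, reveal all entries that involve a padding index. Their values are $\eta>0$ on the diagonal and $0$ elsewhere. A single action with $\|\theta^*\|^2=p(1+(k-1)\eta^{2/p})$ fits every round.

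An exact action represents the direct sum of the padding tensor and a nonzero tensor $M$ on the original indices. All its mode-$i$ fibers lie in the column space of $U^i$, which has dimension at most $k$. The padding accounts for $k-1$ dimensions. So the mode-$i$ fibers of $M$ span a line $\mathbb Ru$, and every column of $U^i$, restricted to the original indices, is a multiple of $u$.

For each block $B$, some fiber restricts on $B$ to a nonzero multiple of $e^i_B$. Hence $u$ lies in the range of $P^i_t$. The restriction of $\theta_t$ to the original indices is therefore $P_t\theta_t$. By Lemma 2 and Cauchy-Schwarz,
$$\mathbb E\|\theta_t-\theta_{t-1}\|^2\ge a_t^2+a_{t-1}^2-2\,\mathbb E\langle P_t\theta_t,P_t\theta_{t-1}\rangle\ge(1-b^{-1/2})(a_t^2+a_{t-1}^2).$$
Since $a_t^2\ge p$ for $t\ge1$, Lemma 1 bounds the ratio below by
$$\frac{mT+(1-b^{-1/2})(2T-1)}{(1+(k-1)\eta^{2/p})\,\big(m(T+1)+2\sqrt m\big)}.$$
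This tends to $1+2/m$ as $\eta\to0$ and $b,T\to\infty$.

### Case (b): wide matrix factors

*Upper bound.* Suppose first that the width is unlimited. In round $t$, let $M_t$ minimize $\ell_t(M)+\gamma\|M\|_*$. Write $M_t=A_tB_t^\top$ with $\|A_t\|^2=\|B_t\|^2=\|M_t\|_*$, and let $\alpha^4=(m+2)/\kappa$.

Assign $n$ fresh columns to round $t$. Their $U$-part is $\alpha\kappa^{-(s-t)}A_t$ in each round $s\ge t$. Their $V$-part is $B_t/\alpha$ in round $t$ and zero afterwards. The product in round $t$ is then $M_t$. Since $m=(\kappa-1)^2/\kappa$, these columns contribute to $J$ at most
$$\frac{\|M_t\|_*}2\left[\alpha^2\Big(1+\frac{m+(1-1/\kappa)^2}{1-\kappa^{-2}}\Big)+\frac{m+2}{\alpha^2}\right]=\frac{\|M_t\|_*}2\Big[\alpha^2\kappa+\frac{m+2}{\alpha^2}\Big]=\gamma\|M_t\|_*.$$
As $\gamma\ge m$,
$$ALG\le\sum_t\big(\ell_t([\theta^*_t])+\gamma\|[\theta^*_t]\|_*\big)\le\frac\gamma m\,OPT.$$

We reduce the width to $2n$ by Procrustes alignment (see [BJL19]). Let $W_t$ be $U_t$ stacked over $V_t$, and let $S_t=(W_tW_t^\top)^{1/2}$. Polar decomposition gives $\langle W_t,W_{t-1}\rangle\le\|S_tS_{t-1}\|_*$. Play $S_tO_t$ instead, with $O_t$ orthogonal and chosen so that $\langle S_tO_t,S_{t-1}O_{t-1}\rangle=\|S_tS_{t-1}\|_*$. This preserves $W_tW_t^\top$, and hence the product and the norm. The switching cost does not increase.

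*Lower bound.* Use the merging instance with $p=2$ and any width. Here $\sigma^1=\sigma^2$, so both factors share one projection $P_t$. For $s\ge t$, the matrix $P_t$ is supported on entries observed in round $s$. An exact rule therefore satisfies
$$\langle P_tU_s,P_tV_s\rangle=\langle P_t,Y\rangle=1\qquad(s\ge t).$$
The projections $Q_t=P_t-P_{t+1}$, $1\le t<T$, are mutually orthogonal, so $J(\theta)\ge\sum_tJ(Q_t\theta)$. Also,
$$\langle Q_tU_{t+1},Q_tV_{t+1}\rangle=0,\qquad\langle Q_tU_t,Q_tV_t\rangle\ge1-\tfrac12\|P_{t+1}\theta_t\|^2,$$
and $\langle Q_t\theta_t,Q_t\theta_{t-1}\rangle\le\|P_t\theta_t\|\|P_t\theta_{t-1}\|$. Apply Lemma 3 to the sequence $y_s=Q_t\theta_s$, and take expectations using Lemma 2:
$$\mathbb EJ(Q_t\theta)\ge\gamma_{T-t}-\frac{m+2}{2b}a_t^2-\frac{a_ta_{t-1}}{\sqrt b}.$$
Sum over $t$ and use $\sum_ta_t^2\le\frac2m\mathbb EJ(\theta)$. This yields
$$\Big(1+\frac{m+2}{mb}+\frac2{m\sqrt b}\Big)\mathbb EJ(\theta)\ge\sum_{j=1}^{T-1}\gamma_j.$$
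Lemma 1 applies with $\Lambda^*=m(T+1)+2\sqrt m$. Letting $b,T\to\infty$ gives $\gamma/m$. ∎

## 4 Beyond Dimension-Free Analysis

The merging instance has size exponential in its length. For wide matrix factors, no instance can do better.

**Theorem 2.** *For all $0<m\le1$ and $k\ge n\ge1$,*
$$\mathrm{CR}_2(n,k,m)=\Theta\Big(\min\Big\{\frac1m,\ \frac{\log(2n)}{\sqrt m}\Big\}\Big),$$
*with absolute constants. The lower bound holds for randomized algorithms, for every width, and for every order $p\ge2$.*

Non-convexity thus multiplies the convex rate by $\Theta(\log(2n))$, until the ratio reaches order $1/m$.

The algorithm runs proximal mirror descent on the product and then factorizes the result. For $\epsilon>0$, let
$$\psi(x)=x\,\mathrm{arsinh}(x/\epsilon)-\sqrt{x^2+\epsilon^2}.$$
Let $F(M)$ be the sum of $\psi$ over the singular values of $M$ [GHS20], and let $D_\epsilon$ be the Bregman divergence of $F$. We factorize $M=UV^\top$ by
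$$\theta_\epsilon(M)=(U,V),\qquad U=(MM^\top+\epsilon^2I)^{1/4},\quad V=M^\top U^{-1}.$$
Put $L=\mathrm{arsinh}(n)$, so that $1\le2L=O(\log(2n))$.

> **Algorithm 1.** Split the rounds into epochs of length $\lceil1/m\rceil$. In round $t$ of the epoch that follows round $a$:
>
> 1. Compute $\Gamma_t=\min\sum_{\tau=a+1}^t\big(\ell_\tau(N_\tau)+2L\|N_\tau-N_{\tau-1}\|_*\big)$ over matrices $N_\tau$ with $N_a=0$.
> 2. If $\Gamma_t=0$, play $0$ and go to the next round. Otherwise let $r=2^{\lceil\log_2\Gamma_t\rceil}$ and $\epsilon=r/n$.
> 3. If this value of $r$ is new in the epoch, start a *phase* and let $M'=0$. Otherwise let $M'=M_{t-1}$.
> 4. Let $M_t$ minimize $\ell_t(M)+D_\epsilon(M,M')$ over $\|M\|_*\le r$. Play $\theta_\epsilon(M_t)$.

The analysis needs two lemmas. The first shows that the divergence between products pays for the movement of the factors. The second is the usual tracking bound.

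**Lemma 4.** *For all $n\times n$ matrices $M,M'$,*
$$\tfrac12\|\theta_\epsilon(M)-\theta_\epsilon(M')\|^2\le24D_\epsilon(M,M'),\qquad\|\theta_\epsilon(M)\|^2\le2(\|M\|_*+n\epsilon).$$

*Proof.* Put $h(x)=\sqrt{x^2+\epsilon^2}$, $u=\sqrt h$, and $v(x)=x/u(x)$. The second claim follows by summing $u^2+v^2\le2h\le2(|x|+\epsilon)$ over the singular values.

For the first claim we begin with scalars. Differentiation gives $\psi''=1/h$, $|u'|\le\frac12h^{-1/2}$ and $|v'|\le h^{-1/2}$. Let $I$ be the interval between $x$ and $y$. Let $l$ be its length, $R=\max_Ih$, and $\rho=\int_Ih^{-1/2}$. The scalar divergence satisfies $D_\psi(x,y)\ge l^2/(2R)$.

If $l\le R/2$, then $h\ge R/2$ on $I$ because $h$ is 1-Lipschitz, so $\rho\le l\sqrt{2/R}$. If $l>R/2$, then $\rho\le\int_{-l/2}^{l/2}|z|^{-1/2}dz=2\sqrt{2l}\le4l/\sqrt R$. In both cases $\rho^2\le32D_\psi(x,y)$. Hence
$$(u(x)-u(y))^2+\tfrac12(v(x)-v(y))^2\le\tfrac34\rho^2\le24D_\psi(x,y).\tag{2}$$

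We pass to matrices as in the proof of Klein's inequality. Let $\hat M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$, so that $F(M)=\frac12\mathrm{Tr}\,\psi(\hat M)$. Let $(\xi_i,e_i)$ and $(\xi'_j,e'_j)$ be orthonormal eigensystems of $\hat M$ and $\hat M'$, and let $w_{ij}=\langle e_i,e'_j\rangle^2$. Expanding traces gives
$$2D_\epsilon(M,M')=\sum_{i,j}w_{ij}D_\psi(\xi_i,\xi'_j),\qquad\|g(\hat M)-g(\hat M')\|^2=\sum_{i,j}w_{ij}\big(g(\xi_i)-g(\xi'_j)\big)^2$$
for every scalar function $g$. Now $U$ is the upper left block of $u(\hat M)$, and the off-diagonal blocks of $v(\hat M)$ are $V^\top$ and $V$. Summing (2) with weights $w_{ij}$ proves the claim. ∎

**Lemma 5.** *Number the rounds of a phase $1,2,\dots$, and set $M_0=N_0=0$. For any matrices with $\|N_t\|_*\le r$,*
$$\sum_t\big(\ell_t(M_t)+D_\epsilon(M_t,M_{t-1})\big)\le\sum_t\big(\ell_t(N_t)+2L\|N_t-N_{t-1}\|_*\big).$$

*Proof.* The first-order condition in step 4 and the convexity of $\ell_t$ give
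$$\ell_t(M_t)+D_\epsilon(M_t,M_{t-1})\le\ell_t(N_t)+D_\epsilon(N_t,M_{t-1})-D_\epsilon(N_t,M_t).$$
The gradient $\nabla F(M)$ is obtained by applying $\psi'(x)=\mathrm{arsinh}(x/\epsilon)$ to the singular values. On the ball $\|M\|_*\le r$ its operator norm is at most $L$. Therefore
$$D_\epsilon(N_t,M_{t-1})\le D_\epsilon(N_{t-1},M_{t-1})+2L\|N_t-N_{t-1}\|_*.$$
Substitute this and sum over $t$. The divergences on the right telescope to a nonpositive total. ∎

*Proof of Theorem 2. Lower bound.* Use the merging instance with $b=2$ and $T=\lfloor\log_2n\rfloor+1$. By Lemma 2 and the triangle inequality,
$$a_t\le(\mathbb E\|\theta_t-\theta_{t-1}\|^2)^{1/2}+a_{t-1}/\sqrt2.$$
Taking Euclidean norms over $t$ gives $\sum_t\mathbb E\|\theta_t-\theta_{t-1}\|^2\ge(1-2^{-1/2})^2pT$. By Lemma 1, the ratio is at least
$$\frac{(1-2^{-1/2})^2\,T}{mT+3\sqrt m},$$
which has the required order.

*Upper bound.* Theorem 1(a) gives the bound $3/m$, so it remains to analyze Algorithm 1. Fix an epoch. Within it $\Gamma_t$ is nondecreasing; let $\Gamma$ be its last value. Rounds with $\Gamma_t=0$ have zero hitting cost.

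Consider a phase of radius $r$ that ends in round $t$. The sequence attaining $\Gamma_t\le r$ stays in the ball of radius $r$, since $2L\ge1$. Restricting it to the phase and starting it from $0$ does not increase its cost, by the triangle inequality. So Lemmas 4 and 5 bound the losses and the switching costs inside the phase by $24r$.

Every action of the phase has $\|\theta\|^2\le4r$. Using $\frac12\|\theta-\theta'\|^2\le\|\theta\|^2+\|\theta'\|^2$, we charge the phase a further $8r$ for the moves into and out of it. The radii in the epoch are distinct powers of two below $2\Gamma$, so they sum to at most $4\Gamma$. The ridge terms of the epoch total at most $\frac m2\cdot8\Gamma\cdot\lceil1/m\rceil\le8\Gamma$. Altogether the epoch is charged at most $136\Gamma$.

Finally we compare $\Gamma$ with the offline cost. Let $M^*_t=[\theta^*_t]$ and $S=\sum_t\|M^*_t-M^*_{t-1}\|_*$. If $\bar\theta_t=(\bar U,\bar V)$ is the midpoint of $\theta^*_{t-1}$ and $\theta^*_t$, then
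$$M^*_t-M^*_{t-1}=(U^*_t-U^*_{t-1})\bar V^\top+\bar U(V^*_t-V^*_{t-1})^\top.$$
By Cauchy-Schwarz and AM-GM,
$$S\le\sum_t\|\theta^*_t-\theta^*_{t-1}\|\,\|\bar\theta_t\|\le J(\theta^*)/\sqrt m.$$

Use $N_\tau=M^*_\tau$ in step 1. Starting this sequence from $0$ instead of $M_a^*$ adds at most $2L\|M^*_a\|_*$. This term is zero in the first epoch. In later epochs, $\|M^*_a\|_*$ is at most the average of $\|M^*_\tau\|_*$ over the previous epoch, plus that epoch's share of $S$. Summing over epochs,
$$\sum\Gamma\le\sum_t\ell_t(M^*_t)+2L\Big(m\sum_t\|M^*_t\|_*+2S\Big)\le\frac{6L}{\sqrt m}\,OPT.$$
Algorithm 1 is therefore $816L/\sqrt m$-competitive. ∎

## 5 The Role of Overparameterization

Algorithm 1 uses $n$ columns. With fewer columns, the exponent of $m$ changes even when $n$ is a large constant.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $p=2$ and $0<m\le1$, every deterministic algorithm has ratio at least $c\,m^{-1+C/n}$ in each of these settings:*

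*(a) convex losses, with any width $1\le k\le n-1$;*

*(b) completion losses, with any width $2\le k\le n/2$.*

For convex losses, Theorems 2 and 3 place the transition exactly at width $n$.

The claim is trivial for $n\le C$ and $c\le 1$, so we assume that $n$ is large. In both parts we take $T=\lceil m^{-1/2}\rceil$, for which
$$\sqrt m+\tfrac12m(T+1)\le\tfrac52\sqrt m.\tag{3}$$
We also need a standard bound on spherical caps. If $\sigma$ is uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, $g$ is a unit vector and $\delta\le1$, then
$$\Pr\big[1-\langle\sigma,g\rangle^2\le\delta^2\big]\le\delta^{d-1}.\tag{4}$$
Indeed, the variable has density proportional to $s^{(d-3)/2}(1-s)^{-1/2}$ on $(0,1)$, and the substitution $s=\delta^2s'$ gives (4).

### 5.1 Convex losses

*Proof of Theorem 3(a).* Let $\delta=T^{-1/(n-2)}$. By (4), a maximal $\delta$-separated set of unit vectors in $\mathbb R^{n-1}$ has at least $T$ elements. Keep $T$ of them. For each such $z$, put
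$$\sigma_z=(1,z)/\sqrt2,\qquad\nu_z=(1,-z)/\sqrt2,\qquad X_z=\sigma_z\sigma_z^\top+\Pi_z/k,$$
where $\Pi_z$ projects onto a $k$-dimensional subspace of $\nu_z^\perp$ that contains $\sigma_z$. For $z'\ne z$,
$$\langle\nu_z,\sigma_{z'}\rangle=\|z-z'\|^2/4\ge\delta^2/4.$$
The $X_z$ are thus positive semidefinite matrices of rank $k$ with distinct ranges. Any convex combination that uses two of them has rank above $k$.

In our tests, $K_1$ is the convex hull of all the $X_z$, and each later round deletes one vertex. The offline player stays at the surviving vertex, with $\|\theta^*\|^2=4$. By (3) we may take $\Lambda^*=10\sqrt m$.

An exact rule is always at a vertex $X_z$, and we delete that vertex next. Since $X_z$ has rank $k$, the columns of both current factors are orthogonal to $\nu_z$. Moving to another vertex $X_{z'}$ in round $t$ therefore costs at least
$$\tfrac12\big(\|\nu_z^\top U_t\|^2+\|\nu_z^\top V_t\|^2\big)\ge\nu_z^\top X_{z'}\nu_z\ge\delta^4/16.$$
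The first move costs at least $2$, so $J\ge T\delta^4/16$. For $n\ge6$, Lemma 1 gives a ratio of at least $m^{-1+2/(n-2)}/160$. ∎

### 5.2 Completion losses

Here the adversary must exclude a neighborhood of the learner's action using only observed entries. The next lemma provides the constraints.

**Lemma 6.** *Consider a system in nonzero real unknowns $z_1,\dots,z_N$. Suppose each equation has the form $\sum_jg_jz_j=g_0$ or $\sum_jg_j/z_j=g_0$, with $s$ terms in total on the left sides. For $k\ge2$, there is a partially observed square matrix of size $N+s+k$ with the following properties.*

*(i) If factors $U,V$ of width $k$ fit it, there are a solution $z$ and vectors $\alpha,\beta\in\mathbb R^k$ with $\langle\alpha,\beta\rangle=1$ such that, for $j\le N$, row $j$ of $U$ is $z_j\alpha$ and row $j$ of $V$ is $\beta/z_j$.*

*(ii) Every solution arises in this way with $\alpha=\beta=(0,1,0,\dots,0)$.*

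*Proof.* Reveal an identity block on $k$ reference rows and columns. After replacing $(U,V)$ by $(UA,VA^{-\top})$ for an invertible $A$, the reference rows of both factors form the standard basis. Let $\alpha,\beta$ be the second reference rows before this change.

An observed entry can now prescribe one coordinate of a row of $U$ or $V$, or the inner product of a row of $U$ with a row of $V$. Set coordinates $3,\dots,k$ of all non-reference rows to zero, and omit them from the notation.

For $j\le N$, give row $j$ of each factor first coordinate $0$, and set the inner product of the two rows to $1$. These rows are then $r_j=(0,z_j)$ and $(0,1/z_j)$ for some $z_j\ne0$.

For an equation of the first form, start from the reference row $q_0=(1,0)$ of $U$ and put $S_0=0$. For its $l$-th term $g_jz_j$, add a row $q_l=(1,S_l)$ to $U$, with $S_l$ free, and a free row $d_l$ to $V$. Prescribe
$$\langle r_j,d_l\rangle=1,\qquad\langle q_{l-1},d_l\rangle=0,\qquad\langle q_l,d_l\rangle=g_j.$$
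These hold exactly when $d_l=(-S_{l-1},1)/z_j$ and $S_l=S_{l-1}+g_jz_j$. Prescribe the last partial sum to be $g_0$. For equations of the second form, exchange the roles of $U$ and $V$. ∎

*Proof of Theorem 3(b).* Let $d=\lfloor(n-k-50)/26\rfloor$, which is $\Omega(n)$ and at least $3$. Let $\delta=(4T)^{-1/(d-1)}$.

Given a unit vector $g\in\mathbb R^d$, take unknowns $x_i,x_i^+,x_i^-,w_i$ for $1\le i\le d+2$, subject to
$$x_i^+-x_i=2,\qquad x_i^-+x_i=2,\qquad\frac1{x_i^+}+\frac1{x_i^-}-\frac1{w_i}=0.$$
These force $w_i=1-x_i^2/4$. Add the equations
$$\sum_{i\le d}w_i=d-\frac14,\qquad x_{d+1}-\sum_{i\le d}g_ix_i=0,\qquad w_{d+1}+w_{d+2}=2-\frac{1-\delta^2}4.$$
In every solution, $x=(x_1,\dots,x_d)$ is a unit vector with $1-\langle x,g\rangle^2>\delta^2$. Conversely, such a vector extends to a solution whenever its coordinates and $\langle x,g\rangle$ are nonzero.

Take a second copy of the system for a vector $y$ and a unit vector $g'$, using the reciprocals of its variables as the unknowns. Each copy has $4d+8$ unknowns and $9d+17$ terms. Lemma 6 encodes both copies in size $26d+50+k\le n$; any remaining indices are unobserved. In any exact fit, there are $d$ *main* rows of $U$ and $d$ main rows of $V$, in fixed positions, that form the matrices
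$$x\alpha^\top\quad\text{and}\quad y\beta^\top,\qquad\langle\alpha,\beta\rangle=1.\tag{5}$$
Multiply all other rows and columns of the partial matrix by a small $\tau>0$. This rescales the other rows of $U$ and $V$ and preserves (5).

Fix a finite $\delta/2$-net of the unit sphere. Our tests are all sequences of $T$ such partial matrices with $g_t,g'_t$ in the net.

*The offline cost.* Fix a test. By (4), a random unit vector $\sigma$ violates one of its $2T$ inequalities with probability at most $1/2$. The nonvanishing conditions hold almost surely. So a single choice $x=y=\sigma$ works in every round. By Lemma 6(ii), there is an exact sequence whose main rows are constant, with total squared norm $2$, and whose other rows are $O(\tau)$. There are finitely many tests, so by (3) one small $\tau$ allows $\Lambda^*=6\sqrt m$ for all of them.

*The online cost.* Suppose an exact rule uses the vector $x'$ in round $t-1$. Choose $g_t$ within $\delta/2$ of $x'$, and choose $g'_t$ likewise for $V$. The line through the rule's next vector $x$ is at distance at least $\delta$ from $g_t$, and hence at least $\delta/2$ from $x'$. By symmetry, $x$ is at distance at least $\delta/2$ from the line through $x'$.

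By (5), the main rows of $U$ move by at least $\delta\|\alpha\|/2$, and those of $V$ by at least $\delta\|\beta\|/2$. Since $\|\alpha\|\|\beta\|\ge1$, the switching cost is at least $\delta^2/4$. The first move costs at least $1$. Thus $J\ge T\delta^2/4$, and Lemma 1 gives a ratio of at least
$$\frac{T\delta^2}{24\sqrt m}\ge\frac1{96}\,m^{-1+1/(d-1)}.\qquad∎$$

## 6 Concluding Remarks

The $O(1/m)$ rate of [GW19] is loose for convex regression, but it is the optimal dimension-free rate for matrix and tensor completion. For matrices, factors of width $n$ recover the convex rate up to a necessary factor of $\log(2n)$. For general convex losses, deterministic algorithms with narrower factors cannot do so.

Two questions remain open. Theorem 3 covers only deterministic algorithms, and we do not know how far randomization can substitute for width. Also, the logarithmic lower bound of Theorem 2 holds for tensors of every order, while the matching upper bound relies on the singular value decomposition. The dependence on $n$ for overparameterized tensors of order three or more is unknown.

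## References

[AAM18] M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is ∃R-complete. *STOC*, 2018.

[BCN14] N. Buchbinder, S. Chen, J. Naor. Competitive analysis via regularization. *SODA*, 2014.

[BJL19] R. Bhatia, T. Jain, Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 2019.

[BLS92] A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 1992.

[FL93] J. Friedman, N. Linial. On convex body chasing. *Discrete & Computational Geometry*, 1993.

[GHS20] U. Ghai, E. Hazan, Y. Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.

[GLSW19] G. Goel, Y. Lin, H. Sun, A. Wierman. Beyond online balanced descent: An optimal algorithm for smoothed online optimization. *NeurIPS*, 2019.

[GW19] G. Goel, A. Wierman. An online algorithm for smoothed regression and LQR control. *AISTATS*, 2019.

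[HKS12] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

[HW01] M. Herbster, M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.

[HYJZ26] L. He, S. Yang, W. Jiang, L. Zhang. Optimal competitive ratios for chasing convex functions with quadratic growth. arXiv:2611.08078, 2026.

[JKN16] C. Jin, S. Kakade, P. Netrapalli. Provable efficient online matrix completion via non-convex stochastic gradient descent. *NeurIPS*, 2016.

[LGW20] Y. Lin, G. Goel, A. Wierman. Online optimization with predictions and non-convex losses. *Proc. ACM Meas. Anal. Comput. Syst.*, 2020.

[Pee96] R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*, 1996.

[SRJ04] N. Srebro, J. Rennie, T. Jaakkola. Maximum-margin matrix factorization. *NeurIPS*, 2004.

[WGL+20] B. Woodworth, S. Gunasekar, J. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, N. Srebro. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

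[WR21] F. Wu, P. Rebeschini. Implicit regularization in matrix sensing via mirror descent. *NeurIPS*, 2021.

[ZJLY21] L. Zhang, W. Jiang, S. Lu, T. Yang. Revisiting smoothed online learning. *NeurIPS*, 2021.
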